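\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\widehat{\mathbb{E}}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hbar}{\bar{H}}
\newcommand{\muref}{\mu^{\mathrm{ref}}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Covp}{\widehat{\operatorname{Cov}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lin}{\lambda^{\mathrm{in}}}
\newcommand{\lsy}{\lambda^{\mathrm{sy}}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharpe ratios of universal portfolios of every order}
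\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turinici built a hierarchy of portfolios by repeatedly adjoining Cover's
universal portfolio to the market, and stated that for small noise the second
order has a larger Sharpe ratio than the first. We compute the Sharpe ratio gap
between any two consecutive orders, with an error that is uniform in the order
on the scale of the gap. An explicit threshold emerges. On one side of it the
Sharpe ratio increases strictly along the whole hierarchy, up to a limit
portfolio of infinite order. On the other side a finite order is best, and this
can be any order, including the first. We also obtain a non-perturbative result:
in every generic Black--Scholes market each additional order lowers the Sharpe
ratio at long horizons $T$, by an explicit multiple of $\ln\ln T/\sqrt T$.
\end{abstract}

\section{Motivation and literature review}\label{sec:intro}

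The universal portfolio (UP) of Cover \cite{cover} spreads the initial wealth
over all constant rebalanced portfolios (CRPs). It uses no model of the market,
yet it attains the growth rate of the best CRP in hindsight.

Its distance to that benchmark is well understood. Worst-case bounds are given
in \cite{co,bk}, Jamshidian \cite{jam} treated It\^o markets, and Clarke and
Barron \cite{cb} obtained the corresponding expansion in expectation for regular
Bayes mixtures. Links with stochastic portfolio theory and pathwise
constructions are developed in \cite{csw,hs}. Chiu \cite{chiu} proved a
logarithmic bound in continuous time for the UP over the convex hull of finitely
many dynamic strategies. Garivaltis \cite{gar} obtained a hierarchy of UPs by
enlarging the benchmark class.

Our starting point is a different hierarchy, due to Turinici \cite{tur}. Its
first member $UP^1$ is Cover's portfolio, and $UP^{\ell+1}$ is the UP of the
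market enlarged by $UP^1,\dots,UP^\ell$. These are the high order universal
portfolios (HOUP). Proposition~3 of \cite{tur} states that, for a small
perturbation of a deterministic market, $UP^2$ has a larger Sharpe ratio than
$UP^1$. We know of no other theoretical comparison of these Sharpe ratios. Three
questions remain:
\begin{itemize}
\item does the improvement continue at every order, and is there a limit?
\item how large is the improvement, and in which markets does it occur?
\item does the ranking survive outside the perturbative regime?
\end{itemize}
Proposition~\ref{prop:main} and Corollary~\ref{cor:rank} answer the first two.
They also show that the statement in \cite{tur} needs an additional hypothesis,
and they identify it. Proposition~\ref{prop:long} answers the third in the
negative, with exact constants.

Section~\ref{sec:def} fixes the notations, and section~\ref{sec:theory} gives an
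exact relation between consecutive orders. The perturbative regime is treated in
section~\ref{sec:pert} and long horizons in section~\ref{sec:long}.
Section~\ref{sec:ex} contains examples and section~\ref{sec:concl} concludes.

\section{High order universal portfolios: definition and notations}\label{sec:def}

The market has $K\ge2$ assets with $dS^i/S^i=dX^i$, where $X$ is a continuous
semimartingale. Let $\Scal_n$ be the unit simplex of $\R^n$, with vertices $e_j$,
and let $\E_w$ denote the uniform average over it. An allocation is a predictable
$\Scal_K$-valued process $\pi$. Its value is $\Ecal(\int\pi\cdot dX)$, where
$\Ecal(A)=\exp(A-\langle A\rangle/2)$. For vectors $y_1,\dots,y_n$ and
$w\in\Scal_n$ we write $y_w=\sum_jw_jy_j$.

\begin{definition}[HOUP, \cite{tur}]
Set $\pi_j=e_j$ for $j\le K$. For $n\ge K$ and $w\in\Scal_n$, let $\Vcal(w)$ be
the value of $\pi_w$, and set
\[
\pi_{n+1}(t)=\frac{\E_w[\pi_w(t)\Vcal(w)_t]}{\E_w\Vcal(w)_t}.
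\]
The value of $\pi_{K+\ell}$ is denoted $UP^\ell$. The assets $j>K$ are called
synthetic.
\end{definition}

Throughout, $n=K+\ell-1$ is the number of assets used to build $UP^\ell$. By
It\^o's formula, $UP^\ell=\E_w\Vcal(w)$. As in \cite{tur}, the Sharpe ratio at
horizon $T$ and risk-free rate $r$ is that of the log-return:
\[
\Sh_\ell=\frac{\E\ln UP^\ell_T-rT}{\sqrt{\Var(\ln UP^\ell_T)}}.
\]
Finally, $\bar e=(1/K,\dots,1/K)$, and $P$ is the orthogonal projection of $\R^K$
onto $\bar e^{\perp}$.

\section{Theoretical questions}\label{sec:theory}

\subsection{Order $\ell+1$ versus order $\ell$}

Consecutive orders will turn out to differ by about $\ell^{-3}$. Separate
expansions of the two portfolios would lose such a difference in their
remainders, so we work with an exact formula for it.

\begin{lemma}\label{lem:step}
For $w\in\Scal_n$ put $q_w=\pi_w-\pi_{n+1}$ and
$A_w=\int q_w\cdot(dX-d\langle X\rangle\pi_{n+1})$. Let $s$ be independent of
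$w$, with density $ns^{n-1}$ on $[0,1]$. Then $\E_w\Ecal(A_w)=1$ and
\begin{equation}\label{eq:step}
\delta_\ell:=\pi_{n+2}-\pi_{n+1}
=\frac{\E_s\E_w\big[s\,q_w\,(\Ecal(sA_w)-\Ecal(A_w))\big]}{\E_s\E_w\,\Ecal(sA_w)}.
\end{equation}
\end{lemma}

\begin{proof}
The point $(sw,1-s)$ is uniform on $\Scal_{n+1}$. Its allocation is
$\pi_{n+1}+sq_w$, whose value is $UP^\ell\,\Ecal(sA_w)$. At $s=1$, the definition
of $\pi_{n+1}$ gives $\E_w\Ecal(A_w)=1$ and $\E_w[q_w\Ecal(A_w)]=0$. Now
\eqref{eq:step} is the definition of $\pi_{n+2}$.
\end{proof}

\subsection{On the constants of the hierarchy}

\begin{lemma}\label{lem:simplex}
Put $\alpha_n=1/(n(n+1))$. For vectors $(y_j)_{j\le n}$ and $(z_j)_{j\le n}$ with
arithmetic means $\bar y$ and $\bar z$, and for $p\ge2$,
\begin{align*}
\E_w[(y_w-\bar y)(z_w-\bar z)^\top]&=\alpha_n\sum_j(y_j-\bar y)(z_j-\bar z)^\top,\\
\big(\E_w|y_w-\bar y|^p\big)^{1/p}&\le\frac{C_p}{n}\Big(\sum_j|y_j-\bar y|^2\Big)^{1/2}.
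\end{align*}
\end{lemma}

\begin{proof}
The first formula follows from the Dirichlet moments
$\E_w[w_iw_j]=\alpha_n(1+\mathbf 1_{i=j})$. For the second, write $w_j=U_j/U$,
where the $U_j$ are independent standard exponential variables with sum $U$. Then
$U$ is independent of $w$, $\|U\|_p\ge n$, and
$U(y_w-\bar y)=\sum_j(U_j-1)(y_j-\bar y)$. Apply the Marcinkiewicz--Zygmund
inequality to this sum.
\end{proof}

The following constants govern the hierarchy:
\begin{equation}\label{eq:a}
a_1=\frac1{K(K+1)},\quad c_\ell=\frac1{(K+\ell)^2(K+\ell+1)},\quad
a_{\ell+1}=a_\ell-c_\ell,\quad \bar a_\ell=\frac{a_\ell+a_{\ell+1}}2 .
\end{equation}
The values $a_1$ and $a_2$ are those found in \cite{tur}. Since
$\frac1{m^2(m+1)}=\frac1{m^2}-\frac1{m(m+1)}$, the sequence $a_\ell$ decreases to
\[
a_\infty=\frac1K-\sum_{m>K}\frac1{m^2}>0 .
\]
For two assets, $a_1=1/6$, $a_2=5/36$ and $a_\infty=7/4-\pi^2/6$.

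\section{Perturbative continuous time results}\label{sec:pert}

We use the scaling of \cite{tur}: for $0<\epsilon\le1$,
\begin{equation}\label{eq:model}
dX^i_t=\big(\muref(t)+\epsilon\mu_i(t)\big)dt+\sqrt\epsilon\,dH_i(t),\qquad 0\le t\le T.
\end{equation}
The drifts are continuous and deterministic. The process $H$ is a continuous
martingale with $H(0)=0$ and $d\langle H\rangle_t=\Sigma_t\,dt$, where $\Sigma$
may be random. The regularity conditions are left implicit in \cite{tur}; ours is
that $|\mu(t)|+|\Sigma_t|\le C_0$. Put $\Hbar=\bar e\cdot H$, $G=PH$, and
\begin{gather*}
\Lambda_t=\int_0^tP\Sigma P,\qquad \gamma_t=\int_0^tP\Sigma\bar e,\qquad
b_t=\int_0^tP\mu-\gamma_t,\qquad Q=\int_0^TG\cdot dG,\\
v=\E\Hbar_T^2,\qquad \kappa=\E[\Hbar_TQ],\qquad \tau=\tr(\Lambda_T^2).
\end{gather*}
Integrals written without a differential are time integrals. We assume $v>0$.
Let $N$ be the value of the uniform CRP $\bar e$, and let $M=\E\ln N_T-rT$. As
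$\epsilon\to0$, $M$ tends to $M_0=\int_0^T\muref-rT$.

\begin{proposition}\label{prop:main}
Consider the market \eqref{eq:model}.
\begin{enumerate}
\item[(i)] For every $\epsilon\in(0,1]$ the allocations of $UP^\ell$ converge to
an allocation whose value $UP^\infty$ satisfies
$\|\ln(UP_T^\infty/UP_T^\ell)\|_p\le C_p\,\epsilon\,\ell^{-2}$ for all $p<\infty$.
\item[(ii)] There is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and
all $\ell\ge1$,
\[
\Sh_{\ell+1}-\Sh_\ell=\frac{c_\ell}{v^{3/2}}
\Big[M\kappa+O\big(\sqrt\epsilon\,|M|+\epsilon\big)\Big].
\]
\item[(iii)] If $\Sigma$ is deterministic, then $\kappa=0$ and, in the same range,
\[
\Sh_{\ell+1}-\Sh_\ell=\frac{c_\ell\sqrt\epsilon}{2v^{3/2}}
\Big[M(\bar a_\ell\tau+2b_T\cdot\gamma_T)+\epsilon v(\bar a_\ell\tau-|b_T|^2)
+O\big(\sqrt\epsilon\,|M|+\epsilon^{3/2}\big)\Big].
\]
\end{enumerate}
The number $\epsilon_0$ and the constants in $O(\cdot)$ depend only on $K$, $T$,
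$C_0$ and a lower bound for $v$. In particular they do not depend on $\ell$,
$\muref$ or $r$.
\end{proposition}

Because of this uniformity, the coefficients may themselves depend on $\epsilon$.
When they are fixed, a single smallness condition ranks the whole hierarchy.

\begin{corollary}\label{cor:rank}
Suppose $M_0>0$. In each case below the conclusion holds for all
$\epsilon\le\epsilon_1$, with $\epsilon_1>0$ independent of the order.
\begin{enumerate}
\item[(a)] The sequence $(\Sh_\ell)$ is strictly increasing if $\kappa>0$, and
strictly decreasing if $\kappa<0$.
\item[(b)] Let $\Sigma$ be deterministic with $\tau>0$, and put
$a^\star=-2b_T\cdot\gamma_T/\tau$. If $a^\star<a_\infty$, for instance if
$b_T\cdot\gamma_T\ge0$, then
\[
\Sh_1<\Sh_2<\Sh_3<\dots<\Sh_\infty=\lim_{\ell\to\infty}\Sh_\ell .
\]
\item[(c)] In the setting of (b), suppose instead that $a^\star>a_\infty$ and that
$a^\star$ is none of the $\bar a_\ell$. Then $\Sh_\ell$ increases strictly up to
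the order $\ell^\star$ that minimizes $|a_\ell-a^\star|$, and decreases strictly
afterwards.
\end{enumerate}
\end{corollary}

For the proofs put $p_j=\pi_j-\bar e$ and $Y=\sqrt\epsilon\,G+\epsilon b$. The
value $V$ of any allocation $\bar e+p$ satisfies
\begin{equation}\label{eq:rel}
\ln\frac VN=\int p\cdot dY-\frac\epsilon2\int p^\top d\Lambda\,p .
\end{equation}
In this section a random quantity is $O(x)$ if each of its $L^p$ norms is at most
$C_px$, uniformly in $\epsilon$, $n$ and $t\le T$. The norms are taken under the
product of the market law and the uniform law of $w$. Such bounds multiply, by
H\"older's inequality, and they are preserved by $\E_w$. If $\varphi=O(x)$ is
predictable, the Burkholder--Davis--Gundy inequality gives
$\int\varphi\cdot dY=O(\sqrt\epsilon\,x)$. If $|\varphi|\le2$, the bracket and
the drift of this integral are bounded, so $\exp|\int\varphi\cdot dY|=O(1)$.
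Hence the quotient of the values of any two allocations is $O(1)$. This controls
all Taylor remainders and, through Jensen's inequality, all denominators below.

\begin{lemma}\label{lem:alloc}
Uniformly in $\ell$,
\[
p_{K+\ell}=a_\ell\sqrt\epsilon\,G+O(\epsilon),\qquad
\delta_\ell=-c_\ell\sqrt\epsilon\,G+O(c_\ell\epsilon),\qquad
\E\delta_\ell=-c_\ell\,\epsilon\,\E b+O(c_\ell\epsilon^{3/2}).
\]
\end{lemma}

\begin{proof}[{\bf Proof of lemma~\ref{lem:alloc}}]
We first show that the synthetic assets stay close to each other. Put
$\bar p_n=\frac1n\sum_{j\le n}p_j$, $g_n=p_{n+1}-\bar p_n$ and
$\varphi_w=p_w-\bar p_n$. The $p_j$ are bounded, so $\varphi_w=O(n^{-1/2})$ by
lemma~\ref{lem:simplex}. Let $\rho_w=\Vcal(w)/\Vcal(1/n,\dots,1/n)$. By
\eqref{eq:rel}, $\ln\rho_w=O(\sqrt{\epsilon/n})$, and so
$\rho_w-1=O(\sqrt{\epsilon/n})$. Since $\E_w\varphi_w=0$,
\begin{equation}\label{eq:g}
g_n=\frac{\E_w[\varphi_w(\rho_w-1)]}{\E_w\rho_w}=O(\sqrt\epsilon/n).
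\end{equation}
We have $\bar p_K=0$ and $\bar p_{n+1}=\bar p_n+g_n/(n+1)$. Therefore
$p_j=O(\sqrt\epsilon)$ for all $j>K$, and $p_j(0)=0$ for these $j$. The updating
formula for empirical covariances \cite{wel} gives, for any two times $t,t'$,
\begin{equation}\label{eq:wel}
\sum_{j\le n}(p_j-\bar p_n)(t)\,(p_j-\bar p_n)(t')^\top
=P+\sum_{m=K}^{n-1}\frac m{m+1}\,g_m(t)g_m(t')^\top .
\end{equation}
By \eqref{eq:g} this is $O(1)$. A second use of lemma~\ref{lem:simplex} improves
the bound on $\varphi_w$ to $O(1/n)$. Hence $q_w=\varphi_w-g_n$ satisfies
\begin{equation}\label{eq:q}
q_w=O(1/n),\qquad
q_w(t)-q_w(0)=\sum_{K<j\le n}w_jp_j(t)-p_{n+1}(t)=O(\sqrt\epsilon).
\end{equation}

Next we expand \eqref{eq:step}. Here $A_w=\int q_w\cdot d\tilde Y$, where
$\tilde Y=Y-\epsilon\int d\Lambda\,p_{n+1}=Y+O(\epsilon^{3/2})$. Thus
$A_w=O(\sqrt\epsilon/n)$ and
$I_w:=\int A_w\,dA_w=(A_w^2-\langle A_w\rangle)/2=O(\epsilon/n^2)$. Uniformly in
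$s\in[0,1]$,
\[
\partial_s\Ecal(sA_w)=(A_w-s\langle A_w\rangle)\Ecal(sA_w)
=A_w+2sI_w+O(\epsilon^{3/2}n^{-3}).
\]
Integrate this from $s$ to $1$ and use $\E_s(1-s)=1/(n+1)$. The numerator of
\eqref{eq:step} becomes
\begin{equation}\label{eq:num}
-\E_s[s(1-s)]\,\E_w[q_wA_w]-\E_s[s(1-s^2)]\,\E_w[q_wI_w]+O(\epsilon^{3/2}n^{-5}),
\end{equation}
which is $O(\sqrt\epsilon\,n^{-3})$. The denominator is $1+O(\epsilon)$, because
$\Ecal(sA_w)=1+s(\Ecal(A_w)-1)+O(\epsilon)$ and $\E_w\Ecal(A_w)=1$. So
$\delta_\ell$ equals \eqref{eq:num} up to $O(\epsilon^{3/2}n^{-3})$.

By lemma~\ref{lem:simplex}, \eqref{eq:g} and \eqref{eq:wel}, the first average in
\eqref{eq:num} is
\begin{align*}
\E_w[q_wA_w](t)&=\alpha_n\Big(\tilde Y_t+\sum_{m=K}^{n-1}\frac{m\,g_m(t)}{m+1}
\int_0^tg_m\cdot d\tilde Y\Big)+g_n(t)\int_0^tg_n\cdot d\tilde Y\\
&=\alpha_nY_t+O(\epsilon^{3/2}n^{-2}).
\end{align*}
For the second we use \eqref{eq:q} and the fact that the drift of $\tilde Y$ is
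bounded by $C\epsilon$:
\[
\E_w[q_wI_w](t)=\sqrt\epsilon\;\E_w\Big[q_w(0)\int_0^tA_w\,q_w\cdot dG\Big]
+O(\epsilon^{3/2}n^{-2}).
\]
The explicit term here is $O(\epsilon n^{-3})$. It has mean zero, because $q_w(0)$
is deterministic. Finally, $\alpha_n\E_s[s(1-s)]=1/((n+1)^2(n+2))=c_\ell$ and
$\E_s[s(1-s^2)]\le2/n$. We obtain
\[
\delta_\ell=-c_\ell Y+J_\ell+O(c_\ell\epsilon^{3/2}),\qquad
J_\ell=O(c_\ell\epsilon),\qquad \E J_\ell=0 .
\]
This proves both claims on $\delta_\ell$. For $n=K$ the $p_w$ are constant and
centered, and \eqref{eq:rel} gives
$p_{K+1}=\E_w[p_wp_w^\top]Y+O(\epsilon)=a_1Y+O(\epsilon)$. Adding
$\delta_1,\dots,\delta_{\ell-1}$ proves the remaining claim, since
$\sum_\ell c_\ell<\infty$.
\end{proof}

\begin{proof}[{\bf Proof of proposition~\ref{prop:main}}]
In step A we expand the log-returns, in step B we compare their moments, and in
step C we compare the Sharpe ratios.

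\medskip\noindent{\bf Step A.}
Put $R_\ell=\ln(UP^\ell_T/N_T)$ and $\Delta_\ell=R_{\ell+1}-R_\ell$. By
\eqref{eq:rel},
\begin{equation}\label{eq:Delta}
\Delta_\ell=\sqrt\epsilon\int_0^T\delta_\ell\cdot dG+\epsilon\int_0^T\delta_\ell\cdot db
-\frac\epsilon2\int_0^T\delta_\ell^\top d\Lambda\,(p_{n+1}+p_{n+2}).
\end{equation}
Lemma~\ref{lem:alloc} yields
\begin{equation}\label{eq:R}
R_\ell=a_\ell\epsilon Q+O(\epsilon^{3/2}),\qquad
\Delta_\ell=-c_\ell\epsilon Q+O(c_\ell\epsilon^{3/2}).
\end{equation}
It also yields $\sum_{j\ge\ell}|\delta_j|=O(\sqrt\epsilon\,\ell^{-2})$. So the
allocations converge, and (i) follows from \eqref{eq:rel}.

\medskip\noindent{\bf Step B.}
Let $m_\ell=\E\ln UP^\ell_T-rT$ and $v_\ell=\Var(\ln UP_T^\ell)$. We have
$\E Q=0$ and
\[
\ln N_T=\int_0^T\muref+\sqrt\epsilon\,\Hbar_T
+\epsilon\int_0^T\Big(\bar e\cdot\mu-\frac12\bar e^\top\Sigma\bar e\Big).
\]
Hence $m_\ell=M+O(\epsilon^{3/2})$ and $v_\ell=\epsilon v+O(\epsilon^{3/2})$.
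Moreover
\begin{equation}\label{eq:dv}
v_{\ell+1}-v_\ell=2\Cov(\ln N_T,\Delta_\ell)+\Cov(R_\ell+R_{\ell+1},\Delta_\ell).
\end{equation}
For general $\Sigma$, \eqref{eq:R} gives
\begin{equation}\label{eq:gen}
\E\Delta_\ell=O(c_\ell\epsilon^{3/2}),\qquad
v_{\ell+1}-v_\ell=-2c_\ell\epsilon^{3/2}\big(\kappa+O(\sqrt\epsilon)\big).
\end{equation}

Now let $\Sigma$ be deterministic. Then $\Lambda$, $\gamma$ and $b$ are
deterministic, $\E[G_tG_t^\top]=\Lambda_t$ and $\E[\Hbar_TG_t]=\gamma_t$. It
follows that $\kappa=\int_0^T\E G\cdot d\gamma=0$ and
$\E Q^2=\int_0^T\tr(\Lambda\,d\Lambda)=\tau/2$. Taking expectations in
\eqref{eq:Delta} and using lemma~\ref{lem:alloc}, we get
\begin{equation}\label{eq:dm}
\E\Delta_\ell=\frac{c_\ell\epsilon^2}2\big(\bar a_\ell\tau-|b_T|^2+O(\sqrt\epsilon)\big).
\end{equation}
The last term of \eqref{eq:Delta} is $O(c_\ell\epsilon^2)$, so
\begin{align*}
\E[\Hbar_T\Delta_\ell]
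&=\sqrt\epsilon\int_0^T\E\delta_\ell\cdot d\gamma
+\epsilon\int_0^T\E[\Hbar_T\delta_\ell]\cdot db+O(c_\ell\epsilon^2)\\
&=-c_\ell\epsilon^{3/2}\int_0^T(b\cdot d\gamma+\gamma\cdot db)+O(c_\ell\epsilon^2)
=-c_\ell\epsilon^{3/2}\,b_T\cdot\gamma_T+O(c_\ell\epsilon^2).
\end{align*}
Here $\ln N_T-\sqrt\epsilon\,\Hbar_T$ is a constant, so \eqref{eq:R} and
\eqref{eq:dv} give
\begin{equation}\label{eq:dv2}
v_{\ell+1}-v_\ell=-c_\ell\epsilon^2\big(\bar a_\ell\tau+2b_T\cdot\gamma_T+O(\sqrt\epsilon)\big).
\end{equation}

\medskip\noindent{\bf Step C.}
Choose $\epsilon_0$ so that $v_\ell\ge\epsilon v/2$ for all $\ell$ and all
$\epsilon\le\epsilon_0$. Then
\[
\Sh_{\ell+1}-\Sh_\ell=\frac{\E\Delta_\ell}{\sqrt{v_{\ell+1}}}
-\frac{m_\ell\,(v_{\ell+1}-v_\ell)}{\sqrt{v_\ell v_{\ell+1}}\,(\sqrt{v_\ell}+\sqrt{v_{\ell+1}})}.
\]
Up to factors $1+O(\sqrt\epsilon)$, the denominators are $(\epsilon v)^{1/2}$ and
$2(\epsilon v)^{3/2}$. Inserting \eqref{eq:gen} gives (ii). Inserting
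\eqref{eq:dm} and \eqref{eq:dv2} gives (iii).
\end{proof}

\begin{proof}[{\bf Proof of corollary~\ref{cor:rank}}]
Part (a) follows from (ii). The bracket in (iii) equals
$M_0\tau(\bar a_\ell-a^\star)+O(\sqrt\epsilon)$, and
$\inf_\ell|\bar a_\ell-a^\star|>0$ in cases (b) and (c). So for small $\epsilon$
every gap has the sign of $\bar a_\ell-a^\star$. The convergence to $\Sh_\infty$
follows from (i).
\end{proof}

\begin{remark}
The argument in \cite{tur} stops the expansion of the log-returns at order
$\epsilon$. The next term, of order $\epsilon^{3/2}$, is correlated with
$\sqrt\epsilon\,\Hbar_T$. It produces the term $2b_T\cdot\gamma_T$ in
\eqref{eq:dv2}, which has the same order as the variance reduction
$\bar a_\ell\tau$ and can outweigh it; see section~\ref{sec:ex1}.
\end{remark}

\section{Non-perturbative results for long horizons}\label{sec:long}

We now fix a Black--Scholes market $dX=\mu\,dt+\sigma\,dW$. Here $W$ is a
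Brownian motion in $\R^K$, the matrix $\sigma$ is invertible, and
$\Sigma=\sigma\sigma^\top$. Let $\theta\in\Scal_K$ be the maximizer of the growth
rate $\theta\cdot\mu-\frac12\theta^\top\Sigma\theta$, let $g_\star$ be the
maximum, and let $\sigma_\star^2=\theta^\top\Sigma\theta$. The optimality
conditions are
\[
\nu_i:=(\theta-e_i)\cdot(\mu-\Sigma\theta)\ge0,\qquad \theta_i\nu_i=0 .
\]
Call the market \emph{generic} if $\theta_i+\nu_i>0$ for every $i$. For a given
$\Sigma$, the other drifts $\mu$ lie in finitely many hyperplanes. Indeed, once
the support of $\theta$ is fixed, $\theta$ is affine in the drifts of that
support, and for $i$ outside it $\nu_i=0$ is a nontrivial affine equation in
$\mu$.

An original asset $i$ is \emph{active} if $\theta_i>0$ and \emph{inactive}
otherwise. Let $k$ be the number of inactive assets. Put $\beta=1/2$ if $k=0$,
and $\beta=1$ if $k\ge1$.

\begin{proposition}\label{prop:long}
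Fix $\ell\ge1$ and a generic market, and put
\[
D_\ell(T)=\frac{K-1+k}2\,\ln T+\beta(\ell-1)\ln\ln T .
\]
Then $\ln(UP_T^\ell/\Vcal(\theta)_T)+D_\ell(T)$ is bounded in every $L^p$,
$p<\infty$, uniformly in $T\ge3$. As $T\to\infty$,
\[
\Var(\ln UP^\ell_T)=\sigma_\star^2T+O(1),\qquad
\Sh_\ell=\frac{(g_\star-r)T-D_\ell(T)+O(1)}{\sigma_\star\sqrt T}.
\]
In particular $UP^{\ell+1}_T/UP^\ell_T\to0$ in probability, and
\[
\Sh_{\ell+1}-\Sh_\ell=-\frac{\beta\ln\ln T+O(1)}{\sigma_\star\sqrt T}.
\]
\end{proposition}

For $\ell=1$ and $k=0$, the term $\frac{K-1}2\ln T$ is the classical one
\cite{cover,jam,cb}. Beyond the first order, the assets being mixed are
themselves random strategies that converge to $\theta$, and this creates the
second scale $\ln\ln T$.

We need some notations. Put $x_j=\sigma^\top(\pi_j-\theta)$ and
$\nu=-\sigma^{-1}(\mu-\Sigma\theta)$. Then $\nu\cdot x_i=\nu_i$ for $i\le K$, and
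hence $\nu\cdot x_j\ge0$ for every $j$. At time $t$,
\begin{equation}\label{eq:L}
L(w):=\ln\frac{\Vcal(w)_t}{\Vcal(\theta)_t}
=\int_0^tx_w\cdot dW-\int_0^t\Big(\nu\cdot x_w+\frac12|x_w|^2\Big),\qquad
Z:=\frac{UP^\ell_t}{\Vcal(\theta)_t}=\E_we^{L(w)}.
\end{equation}
Let $F$ be the convex hull of the active $x_i$, and let $E$ be its linear span.
The dimension of $E$ is $d=K-1-k$, the origin is interior to $F$ in $E$, and
$\nu\perp E$. We write $x=x^\parallel+x^\perp$ for the decomposition along
$E\oplus E^\perp$. If $k=0$, every $x_j$ lies in $E$.

For $h\in\R^K$, let $\partial_h$ denote the derivative at $a=0$ when $W_t$ is
replaced by $W_t+ath$. The following two technical lemmas are proved in the
appendix.

\begin{lemma}\label{lem:gauss}
Let $\xi\in E$ and $\rho>0$. If $\zeta$ is a standard Gaussian vector of $E$
conditioned to lie in $\xi+\rho F$, then
\[
|\E\zeta|+|\E[\zeta\zeta^\top]-\mathrm{Id}_E|\le C_F\,\frac{(1+|\xi|)^3}{1+\rho}.
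\]
\end{lemma}

\begin{lemma}\label{lem:diff}
The derivatives $\partial_hx_j$, $\partial_hL$ and $\partial_h\ln Z$ exist in
every $L^p$, with norms locally bounded in time, and they are obtained by formal
differentiation. Moreover $\E[(h\cdot W_t)\ln Z]=\E\,\partial_h\ln Z$.
\end{lemma}

\begin{proof}[{\bf Proof of proposition~\ref{prop:long}}]
Let $\Ep$ and $\Covp$ denote mean and covariance when $w$ has the density
$e^{L(w)}/Z$, the path of $W$ being fixed. In this proof $A=O(f(t))$ means
$\E\,\Ep|A|^p\le C_pf(t)^p$ for all $p\ge1$ and $t\ge3$. Constants may depend on
the market, on $\ell$ and on $h$. These bounds multiply, and they are preserved
by conditional expectations. We often use the consequence
$O(\sqrt f)\le cf+O(1)$ of Young's inequality, valid for any fixed $c>0$.

Fix $h$, and put $\eta_j=\partial_hx_j-h^\parallel$ for $j>K$. We show by
induction that every synthetic asset satisfies
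\begin{align}
&x_j^\parallel(t)=W_t^\parallel/t+O\big((t\ln t)^{-1/2}\big),\qquad
x_j^\perp(t)=O(1/t),\label{eq:H1}\\
&t\,\nu\cdot x_j(t)\ge c-O(1/\ln t)\quad\text{for some $c>0$, if }k\ge1,\label{eq:H2}\\
&\eta_j^\parallel(t)=O(t^{-1/2}),\qquad \eta_j^\perp(t)=O(1/t).\label{eq:H3}
\end{align}
Assume these for $K<j\le n$; for $\ell=1$ this assumes nothing. Step A localizes
$w$ and step B evaluates $Z$. Step C proves \eqref{eq:H1} and \eqref{eq:H2} for
$j=n+1$, step D proves \eqref{eq:H3}, and step E concludes.

\medskip\noindent{\bf Step A.}
Let $\lambda$ be the vector of the weights $w_j$ of the inactive and synthetic
assets. Let $\lin$ and $\lsy$ be the totals of these two groups, and put
$s=1-\lin-\lsy$. Then $x_w=u+x_\lambda$, where $x_\lambda=\sum_j\lambda_jx_j$ and
$u\in sF$ is the active part. The pair $(u,\lambda)$ is a system of affine
coordinates on $\Scal_n$, with origin at $w^\star=(\theta,0,\dots,0)$. Define
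\[
\bar x_j=\frac1t\int_0^tx_j^\parallel,\qquad
B_j=\int_0^tx_j\cdot dW-\bar x_j\cdot W_t,\qquad
\xi=\sqrt t\,\bar x_\lambda-\frac{W_t^\parallel}{\sqrt t},\qquad
\zeta=\sqrt t\,u+\xi .
\]
Split $x_w$ into the constant $u+\bar x_\lambda$ and the function
$x_\lambda-\bar x_\lambda$. These are orthogonal in $L^2([0,t])$, so completing
the square gives
\begin{equation}\label{eq:square}
L(w)=\frac{|W^\parallel_t|^2}{2t}-\frac{|\zeta|^2}2
-\frac12\int_0^t|x_\lambda-\bar x_\lambda|^2
-\sum_j\lambda_j\Big(\int_0^t\nu\cdot x_j-B_j\Big).
\end{equation}

The function $L$ is concave and $L(w^\star)=0$. Shrinking the simplex towards
$w^\star$, as in \cite{bk}, we get
$\E_we^{L(w)/2}\le\E_we^{L((w+w^\star)/2)}\le2^{n-1}Z$. This says that
$\Ep e^{-L/2}\le2^{n-1}$, so $L\ge-O(1)$. By \eqref{eq:square},
\begin{equation}\label{eq:energy}
|\zeta|^2+\int_0^t|x_\lambda-\bar x_\lambda|^2
+2\sum_j\lambda_j\Big(\int_0^t\nu\cdot x_j-B_j\Big)\le O(1).
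\end{equation}
For synthetic $j$, \eqref{eq:H1} gives
\begin{equation}\label{eq:crude}
\bar x_j=O(t^{-1/2}),\qquad \int_0^t\big(|x_j|^2+|x_j^\perp|\big)=O(\ln t),\qquad
\Big|\int_0^tx_j\cdot dW\Big|+|B_j|=O(\sqrt{\ln t}).
\end{equation}

Suppose $k\ge1$. For inactive $j$, the parenthesis in \eqref{eq:energy} is
$t\nu_j-O(\sqrt t)\ge t\nu_j/2-O(1)$, and $\nu_j>0$ because the market is generic.
For synthetic $j$ it is at least $(c/2)\ln t-O(1)$, by \eqref{eq:H2} and
\eqref{eq:crude}. Hence $|\zeta|^2+t\lin+\lsy\ln t=O(1)$.

Suppose $k=0$. Then $d\ge1$, $\lin=0$ and $\nu\cdot x_j=0$. It\^o's formula for
$|W_t^\parallel|^2/t$ gives
$\int_3^t|W^\parallel_{t'}/t'|^2dt'=d\ln t+O(\sqrt{\ln t})$. By \eqref{eq:H1}, for
synthetic $i$ and $j$,
\[
\int_0^t(x_i-\bar x_i)\cdot(x_j-\bar x_j)=d\ln t+O(\sqrt{\ln t})\ge\frac d2\ln t-O(1).
\]
The $\lambda_j$ are nonnegative, so \eqref{eq:energy} implies
$|\zeta|^2+\frac d2(\lsy)^2\ln t\le O(1)+\lsy\,O(\sqrt{\ln t})$.

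In both cases we conclude that
\begin{equation}\label{eq:loc}
\zeta=O(1),\qquad \lin=O(1/t),\qquad \lsy=O\big((\ln t)^{-\beta}\big).
\end{equation}
It follows that $\xi=O(1)$ and $u=O(t^{-1/2})$.

\medskip\noindent{\bf Step B.}
Put $\|w\|=\sqrt t\,|u|+t\lin+(\ln t)^\beta\lsy$, which is $O(1)$ by step A. By
\eqref{eq:L} and \eqref{eq:crude}, there is $\Xi=O(1)$, depending only on $t$ and
the path, such that
\begin{equation}\label{eq:Xi}
|L(w)|+\int_0^t\big(|x_w|^2+|x_w^\perp|\big)\le\Xi\,(1+\|w\|^2)
\qquad\text{for all }w\in\Scal_n .
\end{equation}
Here we used $\nu\cdot x_w=\nu\cdot x_w^\perp$, and that $x_w^\perp=0$ when
$\beta=1/2$.

In the coordinates $(u,\lambda)$, the uniform measure of $\{\|w\|\le\rho\}$ is at
most
\[
C\rho^{n-1}\,t^{-d/2-k}(\ln t)^{-\beta(\ell-1)}=C\rho^{n-1}e^{-D_\ell(t)}.
\]
For $\rho=1$ it is also at least $e^{-D_\ell(t)}/C$, because the origin is
interior to $F$. With \eqref{eq:Xi} this gives $Z\ge e^{-D_\ell(t)-2\Xi}/C$. For
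the upper bound take $\rho=1+2\Ep\|w\|=O(1)$. By Markov's inequality the set
$\{\|w\|\le\rho\}$ carries at least half of the integral $Z$, so
$Z\le2C\rho^{n-1}e^{-D_\ell(t)+\Xi(1+\rho^2)}$. Therefore
\begin{equation}\label{eq:Z}
\ln Z=-D_\ell(t)+O(1).
\end{equation}

\medskip\noindent{\bf Step C.}
By \eqref{eq:square}, given $\lambda$, the vector $\zeta$ is a standard Gaussian
vector conditioned to lie in $\xi+s\sqrt t\,F$. We have
$s/(1+s\sqrt t)\le t^{-1/2}$. Considering separately $s\ge1/2$ and $s<1/2$, we
also have $1/(1+s\sqrt t)\le2t^{-1/2}+2(1-s)$. Lemma~\ref{lem:gauss} and
\eqref{eq:loc} thus give
\begin{equation}\label{eq:zeta}
\Ep\zeta=O\big((\ln t)^{-1/2}\big),\qquad
s\,\big|\Ep[\zeta\,|\,\lambda]\big|
+s\,\big|\Ep[\zeta\zeta^\top|\,\lambda]-\mathrm{Id}_E\big|=O(t^{-1/2}).
\end{equation}
Write
\begin{equation}\label{eq:xw}
x_w(t)=\frac{W^\parallel_t}t+\frac\zeta{\sqrt t}+y,\qquad y=x_\lambda(t)-\bar x_\lambda .
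\end{equation}
The inactive assets cancel in $y^\parallel$, so
$y^\parallel=O((t\ln t)^{-1/2})$. Also $y^\perp=O(1/t)$. Since
$x_{n+1}(t)=\Ep x_w(t)$, this proves \eqref{eq:H1} for $j=n+1$.

For \eqref{eq:H2}, fix an inactive asset $i$. Let $\mathcal A$ be the set of
$w\in\Scal_n$ with $w_j\ge\theta_j/2$ for all active $j$. The translation by
$(e_i-w^\star)/t$ maps $\mathcal A$ into $\{w\in\Scal_n:w_i\ge1/t\}$. It adds the
constant $x_i/t$ to $x_w$, so it lowers $L$ by at most $C(1+|W_t|/t)$. By step A,
$w-w^\star=O(1/\ln t)$, and hence $\Ep\mathbf 1_{\mathcal A}\ge1-O(1/\ln t)$.
Thus
\[
t\,\nu\cdot x_{n+1}(t)\ge\nu_i\,\Ep\mathbf 1_{\{w_i\ge1/t\}}
\ge\nu_i\,e^{-C(1+|W_t|/t)}\,\Ep\mathbf 1_{\mathcal A}\ge\nu_ie^{-C}-O(1/\ln t).
\]

\medskip\noindent{\bf Step D.}
Put $\eta_\lambda=\sum_{K<j\le n}\lambda_j\eta_j$, so that
$\partial_hx_w=\lsy h^\parallel+\eta_\lambda$. We differentiate \eqref{eq:L} at
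fixed $w$ and use $\int_0^tx_w^\parallel=W^\parallel_t+\sqrt t\,\zeta$. This gives
\begin{equation}\label{eq:DL}
\partial_hL=h^\parallel\cdot W_t+s\sqrt t\,h\cdot\zeta+\Psi,
\end{equation}
where
\[
\Psi=\lin\sqrt t\,h\cdot\zeta+h\cdot\int_0^tx_w^\perp
+\sum_{K<j\le n}\lambda_j\Big(\int_0^t\eta_j\cdot dW-\int_0^t\eta_j\cdot x_w
-\int_0^t\eta_j\cdot\nu\Big).
\]
We claim that $\Psi=O(1)$. Its first two terms are $O(1)$ by \eqref{eq:loc} and
\eqref{eq:Xi}. By \eqref{eq:H3}, $\int_0^t|\eta_j|^2=O(\ln t)$, and by
\eqref{eq:Xi}, $\int_0^t|x_w|^2=O(1)$. So the first two integrals in the sum are
$O(\sqrt{\ln t})$. The third is $O(\ln t)$, and it vanishes when $k=0$ because
then $\eta_j\in E$. The bound on $\lsy$ in \eqref{eq:loc} proves the claim.

Together with \eqref{eq:zeta}, this yields
\begin{equation}\label{eq:cond}
\Ep[\partial_hL\,|\,\lambda]=h^\parallel\cdot W_t+O(1),\qquad
\partial_h\ln Z=\Ep\,\partial_hL=h^\parallel\cdot W_t+O(1).
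\end{equation}
Now $\partial_hx_{n+1}(t)=\Ep\,\partial_hx_w(t)+\Covp(x_w(t),\partial_hL)$.
Inserting \eqref{eq:xw} and \eqref{eq:DL}, we get
\begin{align*}
\eta_{n+1}(t)={}&\Ep\eta_\lambda(t)+\Covp(y,\partial_hL)\\
&+\Ep\big[s(\zeta\zeta^\top-\mathrm{Id}_E)\big]h^\parallel
-\Ep\zeta\;\Ep[s\,h\cdot\zeta]+\frac{\Covp(\zeta,\Psi)}{\sqrt t}-\Ep[\lin]\,h^\parallel .
\end{align*}
The second line lies in $E$, and it is $O(t^{-1/2})$ by \eqref{eq:loc} and
\eqref{eq:zeta}. In the first line, $y$ depends on $w$ only through $\lambda$, so
$\partial_hL$ may be replaced by the $O(1)$ term of its conditional mean in
\eqref{eq:cond}. The first line therefore has parallel part $O(t^{-1/2})$ and
perpendicular part $O(1/t)$. This proves \eqref{eq:H3} for $j=n+1$ and closes the
induction.

\medskip\noindent{\bf Step E.}
Take $t=T$ and $h=\sigma^\top\theta$, so that $|h|=\sigma_\star$ and
\[
\ln UP^\ell_T=g_\star T+h\cdot W_T+\ln Z .
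\]
The first assertion is \eqref{eq:Z}. It gives
$\E\ln UP_T^\ell=g_\star T-D_\ell(T)+O(1)$ and $\Var(\ln Z)=O(1)$. By
lemma~\ref{lem:diff} and \eqref{eq:cond}, $\Cov(h\cdot W_T,\ln Z)=O(1)$. Hence
$\Var(\ln UP^\ell_T)=\sigma_\star^2T+O(1)$, and the standard deviation is
$\sigma_\star\sqrt T\,(1+O(1/T))$. The remaining assertions follow.
\end{proof}

\section{Examples and discussion}\label{sec:ex}

\subsection{Two assets with different volatilities}\label{sec:ex1}

In \eqref{eq:model} take $K=2$, $T=1$, $\Sigma=\operatorname{diag}(4,1)$,
$\mu=(m,0)$ and a constant $\muref>r$. Then
\[
\gamma_T=\tfrac34(1,-1),\qquad b_T=\big(\tfrac m2-\tfrac34\big)(1,-1),\qquad
\tau=\tfrac{25}4,\qquad a^\star=\frac{9-6m}{25}.
\]
For equal drifts ($m=0$) we find $a^\star=9/25>a_1$. By
corollary~\ref{cor:rank}, $\Sh_1>\Sh_2>\Sh_3>\cdots$ for all small $\epsilon$. So
the inequality $\Sh_2>\Sh_1$ does require a condition on the market. For $m=3/2$
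the whole sequence is increasing. For $m=(9-25a_\ell)/6$ the unique best order is
$\ell$, so every order is optimal in some market.

\subsection{Symmetric markets}

Take $K$ independent assets with a common drift $m\ge r$ and a common volatility
$\sigma_0$. The simulations in \cite{tur} use such markets with $K=2$. By
Brownian scaling, the horizon $T$ corresponds to \eqref{eq:model} on $[0,1]$ with
$\epsilon=T$, $\muref=0$ and risk-free rate $\epsilon r$. Here $b=\gamma=0$,
$v=\sigma_0^2/K$, $\tau=(K-1)\sigma_0^4$ and $M=T(m-r-v/2)$.
Proposition~\ref{prop:main} gives, as $T\to0$ and uniformly in $\ell$,
\[
\Sh_{\ell+1}-\Sh_\ell=c_\ell\,T^{3/2}\Big[\frac{\bar a_\ell(K-1)K^{3/2}\sigma_0}2
\Big(m-r+\frac{\sigma_0^2}{2K}\Big)+O(\sqrt T)\Big]>0 .
\]
On the other hand $\theta=\bar e$ and $k=0$. Proposition~\ref{prop:long} gives,
as $T\to\infty$ with $\ell$ fixed,
\[
\Sh_{\ell+1}-\Sh_\ell=-\frac{\sqrt K\,(\ln\ln T+O(1))}{2\sigma_0\sqrt T}<0 .
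\]
Any two finite orders therefore exchange ranks as the horizon grows, in one and
the same market. Since $\ln\ln T$ grows very slowly, this is compatible with the
gains in realized Sharpe ratio that \cite{tur} reports over ten years.

\section{Conclusion}\label{sec:concl}

For small noise we have ranked all high order universal portfolios at once. With
deterministic volatility and a positive excess return, the ranking is decided by
the position of $a^\star$ relative to the sequence \eqref{eq:a}. At long horizons
in a generic Black--Scholes market, Cover's portfolio has a larger Sharpe ratio
than each fixed higher order, and each order divides the wealth by a factor of
order $\sqrt{\ln T}$ or $\ln T$. The long-horizon estimates are not uniform in
$\ell$, so the behavior of $UP^\infty$ as $T\to\infty$ remains open. We have also
left aside the non-generic drifts and the equality cases of
corollary~\ref{cor:rank}.

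\appendix

\section{Proof of lemma~\ref{lem:gauss}}

Let $F$ contain the ball of $E$ of radius $\rho_0>0$ centered at the origin.
Suppose first that $\rho\rho_0\ge2(1+|\xi|)$. Then $\xi+\rho F$ contains the
centered ball of radius $\rho\rho_0/2\ge1$. Its Gaussian measure is therefore
bounded below, and the Gaussian integral of $1+|z|^2$ over its complement is at
most $C/(1+\rho)$. The claim follows in this case. Otherwise
$1+\rho\le C(1+|\xi|)$, and so $|\zeta|\le C(1+|\xi|)$. The left-hand side is then
at most $C(1+|\xi|)^2\le C'(1+|\xi|)^3/(1+\rho)$. \qed

\section{Proof of lemma~\ref{lem:diff}}

Let $\Gamma_t$ be the vector with entries $\int_0^tx_j\cdot dW-\int_0^t\nu\cdot x_j$
and $\int_0^tx_i\cdot x_j$, for $i,j\le n$. For $K\le m\le n$ and $w\in\Scal_m$,
the function $L(w)$ is linear in $\Gamma_t$ with bounded coefficients. Hence
$\ln\E_we^{L(w)}$ is a smooth function of $\Gamma_t$. Its derivatives are
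cumulants of bounded variables, so they are all bounded. The quantities
$\Ep w_j$ are among its first derivatives, and $x_{m+1}=\sum_{j\le m}\Ep[w_j]x_j$.
By induction, each $x_j$ with $j\le n+1$ is a bounded function of $\Gamma_t$ with
bounded derivatives of all orders.

After the shift $W_t\mapsto W_t+ath$ with $|a|\le1$, the process $\Gamma$ thus
solves a stochastic differential equation whose coefficients are bounded, with
bounded derivatives of all orders in $(\Gamma,a)$. The solution of such an
equation is differentiable in the parameter in every $L^p$, locally uniformly in
time, and its derivative solves the formally differentiated equation
\cite[Section~2.8]{kry}. This proves the first assertion. For the second,
differentiate at $a=0$ the Cameron--Martin identity
\[
\E\big[\ln Z(W+ah\,\cdot)\big]=\E\big[\ln Z(W)\,e^{a\,h\cdot W_t-a^2|h|^2t/2}\big].
\]
This gives $\E\,\partial_h\ln Z=\E[(h\cdot W_t)\ln Z]$. \qed

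\end{document}
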